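# Sharp Step Counts for the Variational Adiabatic Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational quantum annealing follows the ground state of a changing Hamiltonian by retraining a parameterized wave function. Hibat-Allah et al. showed that $\mathrm{poly}(N)\Delta^{-2}$ exact gradient steps suffice, where $\Delta=\epsilon g_{\min}$ is the allowed infidelity times the minimum gap. They assumed a smoothly varying spectrum and a smooth, expressive ansatz with bounded parameters, whose energy is convex initially and near the ground state afterwards. Under the same assumptions we lower the exponent to $3/2$ for gradient descent and to $1$ with momentum. An ellipsoid method reaches $1/2$ up to logarithms, using exact energies as well and paying a factor quadratic in the number of parameters. For the task of following the whole path, we give matching lower bounds for, respectively, gradient descent with bounded learning rate, zero-respecting methods that stay near the ground state in high dimension, and all methods that query energies and gradients. For positive wave functions with bounded logarithmic derivatives, two exact Monte Carlo samples per step achieve the exponent $3/2$ up to logarithms. The smoothness of the spectrum can be replaced by a bound on the driving term if the schedule may depend on the two lowest levels.

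## I. Introduction

Many combinatorial problems ask for the ground state of an Ising Hamiltonian $\hat H_{\rm target}$ on $N$ spins. Quantum annealing approaches this state along the path

$$\hat H(t)=\hat H_{\rm target}+f(t)\hat H_D,\qquad t\in[0,1],$$

where $\hat H_D$ is a driving term and $f$ decreases from $1$ to $0$. In variational quantum annealing (VQA), introduced by Hibat-Allah, Inack, Wiersema, Melko and Carrasquilla [1], an ansatz is retrained after each change of $t$. Their variational adiabatic theorem bounds the number of exact gradient steps that keep the infidelity below $\epsilon$:

$$N_{\rm steps}\le \mathrm{poly}(N)\,\Delta^{-2},\qquad \Delta=\epsilon g_{\min}.\tag{1}$$

They suggested that noisy gradients could also be treated, and that better optimizers might improve the dependence on the gap.

Later guarantees use other hypotheses. Ref. [2] studies real-time evolution projected onto a variational manifold, and Ref. [3] bounds the variance of the loss around warm starts. The closest result is that of Žunkovič, Ballarin, Wright and Lubasch [4]. They prove that $O(g_{\min}^{-3})$ gradient steps suffice for a circuit that represents the ground states exactly and has a nondegenerate metric. They also analyze shot noise.

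In this paper we determine the exponent that replaces the $2$ in Eq. (1), under the assumptions of Ref. [1], for three classes of optimizers. We then extend the theorem to Monte Carlo gradients and to narrow avoided crossings. With a schedule adapted to the spectrum, the argument also improves the gap dependence of Ref. [4] under that paper's hypotheses.

Several ingredients are known. Grids of size $O(\delta^{-1/2})$ approximate concavely parameterized problems to accuracy $\delta$ [5,6], and the curvature of the ground energy was used to bound the length of adiabatic paths in Ref. [7]. Our schedule combines this idea with Glaeser's inequality [8]. The optimizers are versions of the accelerated gradient method [9,10] and the ellipsoid method [11]. Acceleration with clipping is due to Ref. [12], and noise that decreases near the optimum is treated in Refs. [13,14]. What we add is a schedule for a varying, possibly nonsmooth gap, an analysis that needs convexity only near the ground state, and three-spin examples showing that the costs of annealing and training multiply.

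## II. Variational quantum annealing and adiabaticity

Let $|\Psi_\lambda\rangle$, $\lambda\in\mathbb R^d$ with $d\ge2$, be a normalized ansatz, and let $E(\lambda,t)=\langle\Psi_\lambda|\hat H(t)|\Psi_\lambda\rangle$. Write $E_G(t)$ for the ground energy and $g(t)$ for the gap. For $0<\epsilon\le1$, set

$$r(\lambda,t)=E(\lambda,t)-E_G(t)\ge0,\qquad w(t)=\epsilon g(t),\qquad \Delta=\min_t w(t).$$

The weight of $\Psi_\lambda$ on excited states is at most $r/g$. Thus $r<w$ implies infidelity below $\epsilon$.

We keep the labels of Ref. [1] for the assumptions.

- **(A1)** The first two derivatives of $E_G$, $g$ and $f$ are bounded by $\mathrm{poly}(N)$.
- **(A2)** $|\langle\Psi_\lambda|\hat H_D|\Psi_\lambda\rangle|\le\mathrm{poly}(N)$.
- **(A3)** $g(t)>0$ on $[0,1]$.
- **(A4)** The gradient $\nabla E(\cdot,t)$ is $L$-Lipschitz on $\mathbb R^d$. Except in Theorem 2, it is computed exactly.
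- **(A5)** The *window* $\Omega_t=\{\lambda\in\Lambda:r(\lambda,t)<w(t)\}$ is a convex set on which $E(\cdot,t)$ is convex.
- **(A6)** The parameters are restricted to a closed ball $\Lambda$ of diameter $R$.
- **(A7)** $\min_\Lambda r(\cdot,t)<w(t)/4$ for every $t$.
- **(A8)** $E(\cdot,0)$ is convex on $\Lambda$.

In Ref. [1], $L$ and $R$ are polynomial in $N$. We enforce (A6) by projection.

Assumption (A1) excludes exponentially narrow avoided crossings, since $g(t)=\sqrt{g_0^2+(t-t_c)^2}$ has $g''(t_c)=1/g_0$. We therefore also allow the following replacement for both (A1) and (A2).

- **(A1′)** $f(t)=1-t$ and $\|\hat H_D\|\le D$.

Under (A1) and (A2), let $M=\mathrm{poly}(N)$ be such that $M/3$ bounds the first two time derivatives of $g$ and of every $r(\lambda,\cdot)$. Under (A1′), let $M=12D$. In both cases put

$$n_*=1+\sqrt{M/\Delta},\qquad \kappa=2+LR^2/\Delta .$$

A *run* visits times $0=t_0<t_1<\dots<t_{N_{\rm annealing}}=1$ in order. At time $t_j$ it trains on $E(\cdot,t_j)$ and outputs $\lambda_j\in\Lambda$. The training at $t_0$ is the warm-up. The run *tracks* the ground state if, for every $j$,

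$$r(\lambda_j,t_j)<w(t_j)/2\quad\text{and}\quad\lambda_j\in\Omega_t\ \text{ for all }t\in[t_j,t_{j+1}].$$

These are the two conditions maintained in Ref. [1]. They give a final success probability above $1-\epsilon$. A run is *confined* if, after the warm-up, it evaluates the landscape at time $t$ only at points of $\Omega_t$.

## III. Results

### A. Annealing with exact gradients

The optimizers below are specified in Methods.

**Theorem 1.** Assume (A3)–(A8), and either (A1)–(A2) or (A1′). There is a schedule with

$$N_{\rm annealing}\le1+80\sqrt{M/\Delta}$$

on which each of the following methods tracks the ground state, starting from any point of $\Lambda$. The counts include the warm-up.

(a) Projected gradient descent, with $N_{\rm steps}=O(n_*\kappa)$.

(b) The momentum method, with $N_{\rm steps}=O(n_*\sqrt\kappa)$.

(c) The ellipsoid method, with $N_{\rm steps}=O(n_*d^2\log\kappa)$. Each step uses at most one gradient and $O(\log\kappa)$ exact energies.

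The runs in (a) and (b) are confined. Under (A1)–(A2), the schedule depends only on $M$, $\epsilon$ and $g(\cdot)$. Under (A1′), it also depends on $E_G(\cdot)$.

All implied constants are absolute. When $M$, $L$, $R$ and, for (c), $d$ are polynomial in $N$, the three bounds read

$$\frac{\mathrm{poly}(N)}{(\epsilon g_{\min})^{3/2}},\qquad \frac{\mathrm{poly}(N)}{\epsilon g_{\min}},\qquad \frac{\mathrm{poly}(N)\log\kappa}{(\epsilon g_{\min})^{1/2}} .$$

Ref. [1] also displays a lower estimate of order $\Delta^{-1}$. That estimate concerns the step budget chosen in its proof, so it does not conflict with (c).

### B. Annealing with Monte Carlo gradients

Implementations of VQA estimate the gradient from samples. The variance of the local energy vanishes at an eigenstate; see Ref. [15] for a quantitative discussion. This keeps the noise small throughout the window.

**Theorem 2.** Keep the assumptions of Theorem 1, without access to exact gradients. Suppose that $\hat H(t)$ is real in the spin basis and has spectral width at most $W$. Suppose that $\Psi_\lambda=\sqrt{p_\lambda}>0$, that $p_\lambda$ can be sampled exactly, and that $\|\nabla_\lambda\log p_\lambda(\sigma)\|\le G$ for all $\lambda\in\Lambda$ and all configurations $\sigma$.

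For any integer $b\ge1$ and any $\ell\ge1$, the clipped momentum method with $2b$ samples per step takes

$$N_{\rm steps}=O\!\left(\ell\,n_*\Big[\sqrt\kappa+\frac{G^2WR^2}{b\Delta}\Big]\right)$$

steps on the schedule of Theorem 1. With probability at least $1-N_{\rm steps}e^{-\ell}$, the run tracks the ground state and is confined.

A logarithmic $\ell$ makes the failure probability small. Up to logarithms and polynomial factors in the constants, $b=1$ gives $\Delta^{-3/2}$ steps. Two samples per step therefore already improve on the exact-gradient exponent in Eq. (1). The choice $b=\lceil\Delta^{-1/2}\rceil$ gives $\Delta^{-1}$ steps and $\Delta^{-3/2}$ samples in total. No bound on individual local energies is needed.

### C. Optimality of the exponents

A method is *zero-respecting* if each parameter that starts at zero remains zero, in all queries and outputs, until some gradient has had a nonzero component along it. In the examples below, this class contains gradient descent, momentum methods and Adam.

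**Theorem 3.** There are absolute constants $c,\Delta_0>0$ with the following property. Let $\epsilon,g\in(0,1]$ and $\Delta=\epsilon g\le\Delta_0$. There are a three-spin Hamiltonian with constant gap $g$ and ansätze satisfying (A1)–(A8) and (A1′), with $D,L,M,R=O(1)$, for which the statements below hold. Runs start at a given exact ground state of $\hat H(0)$ and have no warm-up.

(a) For an ansatz with $d=2$, every tracking run of projected gradient descent with learning rates at most $\eta$ takes at least $c\eta^{-1}\Delta^{-3/2}$ steps.

(b) For an ansatz with $d=O(1/\Delta)$, every confined, zero-respecting tracking run evaluates at least $c\Delta^{-1}$ gradients.

(c) There is a finite family of ansätze with $d=2$ such that every randomized algorithm that tracks on each member with probability above $1/2$ needs at least $c\Delta^{-1/2}$ energy or gradient queries in the worst case. The queries may be made at arbitrary points and times.

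These bounds hold for every schedule, even when the Hamiltonian is known. They concern tracking the whole path, which is what the adiabatic theorem guarantees. They do not bound the cost of finding only the final state.

### D. Avoided crossings and nondegenerate ansätze

If the gap opens linearly away from a bounded number of minima, the number of exact evaluations depends only polylogarithmically on it.

**Corollary 4.** Assume (A1′) and (A3)–(A8). Suppose that $\{t:g(t)\le z\}$ has length at most $Cz$ for every $z>0$. On the schedule $\delta t=\epsilon g(t)/(12D)$, the ellipsoid method tracks the ground state with

$$N_{\rm steps}=O\!\left(d^2\log\kappa\,\Big[1+\frac{CD}{\epsilon}\log\Big(2+\frac1{Cg_{\min}}\Big)\Big]\right).$$

For polynomial $C,D,L,R,d$ and $1/\epsilon$, this is polynomial in $N$ even when $g_{\min}=2^{-\mathrm{poly}(N)}$. The method must know $g(\cdot)$ and have exact energies and gradients.

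**Corollary 5.** Assume (A1′) and (A4). Let $\lambda^*(t)$ be a continuous branch representing exact ground states, with $\lambda^*(0)$ given. Suppose that $E(\cdot,t)$ is $m$-strongly convex on the ball of radius $\varrho$ around $\lambda^*(t)$. There is a spectrum-dependent schedule with $O(1+\sqrt{D/(m\varrho^2)})$ annealing steps on which the three optimizers keep their outputs within $\varrho/2$ of the branch. Their costs per annealing step are $O(L/m)$, $O(\sqrt{L/m})$ and $O(d^2\log(2L/m))$.

In Ref. [4], the Hessian is Lipschitz and is at least $2\gamma g_{\min}$ on the branch, where $\gamma$ bounds the metric from below. Hence $m$ and $\varrho$ can both be taken proportional to $g_{\min}$. The bound $O(g_{\min}^{-3})$, proved there for a uniform schedule, then becomes $O(g_{\min}^{-5/2})$, $O(g_{\min}^{-2})$ and $O(g_{\min}^{-3/2}\log(1/g_{\min}))$, respectively.

## IV. Conclusions and outlook

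Under the assumptions of the variational adiabatic theorem, tracking has exponent $3/2$, $1$ or $1/2$ in $1/(\epsilon g_{\min})$ for the three classes of methods in Theorem 3. For the sampled wave functions of Theorem 2, the exponent $1$ survives Monte Carlo noise, up to logarithms, with batches of order $\Delta^{-1/2}$.

Two questions remain open here. We have not shown that the sample count $\Delta^{-3/2}$ is optimal. We also do not know whether, without (A1), an equally short schedule can be found without knowledge of $E_G(\cdot)$. As in Ref. [1], local convexity is a hypothesis, and we do not verify it for a particular neural network.

## V. Methods

Each optimizer works at a fixed time, which we suppress. It receives a starting point $x_0\in\Lambda$ and a level $w>0$. We write $\theta=w/100$, and $\Pi$ for the projection onto $\Lambda$.

### A. Gradient descent and momentum

Projected gradient descent performs $K=\lceil6LR^2/w\rceil$ updates $x_{k+1}=\Pi(x_k-\nabla E(x_k)/L)$.

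The momentum method has a parameter $\alpha\in(0,1]$ with $L\alpha^2R^2\le\theta$. Starting from $z_0=x_0$, it performs $K=\lceil3/\alpha\rceil$ updates

$$
\begin{aligned}
y_k&=(1-\alpha)x_k+\alpha z_k,\\
z_{k+1}&=\Pi\Big(z_k-\frac{\alpha R^2}{2\theta}\,\Gamma_k\Big),\\
x_{k+1}&=(1-\alpha)x_k+\alpha z_{k+1}.
\end{aligned}
$$

With exact gradients, $\Gamma_k=\nabla E(y_k)$ and $\alpha=\min\{1,\sqrt{\theta/(LR^2)}\}$. Both methods return $x_K$.

### B. Ellipsoid method

Let $\beta=\min\{1/2,\sqrt{\theta/(LR^2)}\}$, and start with the ellipsoid $\Lambda$. At the current center $c_k$, choose a normal vector $n_k$ as follows.

- If $c_k\notin\Lambda$, let $n_k$ point from the center of $\Lambda$ to $c_k$.
- If $c_k\in\Lambda$ and $E(c_k)\le E(x_0)$, set $q_k=c_k$ and $n_k=\nabla E(q_k)$.
- Otherwise, bisect the segment $[x_0,c_k]$, always keeping one endpoint with energy at most $E(x_0)$ and one with larger energy. Once the length is at most $\beta R$, let $q_k$ be the endpoint with larger energy, and set $n_k=\nabla E(q_k)$.

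If $n_k=0$, return $q_k$. Otherwise, pass to the smallest ellipsoid containing the half of the current one on which $\langle n_k,v-c_k\rangle\le0$. This multiplies the volume by at most $e^{-1/(2d+2)}$ [11]. After $K=\lfloor2d(d+1)\ln(1/\beta)\rfloor+1$ steps, return the $q_k$ of lowest energy.

### C. Clipped Monte Carlo gradients

Let $E_{\rm loc}(\sigma)=(\hat H\Psi_\lambda)(\sigma)/\Psi_\lambda(\sigma)$. At $\lambda=y_k$, draw independent samples $\sigma_i,\sigma_i'\sim p_\lambda$ and form

$$X=\frac1b\sum_{i=1}^b\big(E_{\rm loc}(\sigma_i)-E_{\rm loc}(\sigma_i')\big)\nabla\log p_\lambda(\sigma_i).$$

The clipped momentum method takes $\Gamma_k$ to be the projection of $X$ onto the ball of radius $\tau$ around the origin. Its parameters are

$$\alpha=\min\Big\{1,\ \frac{\sqrt{w/L}}{1200\,\ell R},\ \frac{bw}{5\cdot10^4\,\ell G^2WR^2}\Big\},\qquad \tau=\frac{\theta}{4\ell\alpha R}.\tag{2}$$

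## Appendix A: The improved variational adiabatic theorem

**Proof of Theorem 1.** The proof has three steps.

- Step 1 (annealing): if $r(\lambda,t_j)\le w(t_j)/3$, then $r(\lambda,t)\le2w(t)/3$ on $[t_j,t_{j+1}]$.
- Step 2 (training): each optimizer reduces $r\le2w/3$ to $r\le w/3$.
- Step 3 (warm-up): the condition $r\le w(0)/3$ is reached at $t=0$.

**Step 1.** Extend $w$ and each $r(\lambda,\cdot)$ continuously to $\mathbb R$, making them constant on each side of $[0,1]$. The extensions are nonnegative and Lipschitz. We first find a measure $\mu$ of mass at most $M$ such that each of these functions $\phi$ satisfies $|\phi''|\le\mu$ as a distribution.

Under (A1)–(A2), take $\mu=(M/3)(\mathbf 1_{[0,1]}dt+\delta_0+\delta_1)$.

Under (A1′), let $\Sigma(t)$ be the sum of the two lowest eigenvalues. Both $E_G$ and $\Sigma$ are concave, being the minima of $\mathrm{Tr}\,P\hat H(t)$ over projectors $P$ of rank one and two, respectively (Ky Fan's principle). Their slopes are bounded in absolute value by $D$ and $2D$. On $(0,1)$ we have $r''=-E_G''$ and $g=\Sigma-2E_G$. Moreover, $r$ and $g$ are $2D$-Lipschitz in $t$. Thus we can take

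$$\mu=(-\Sigma''-2E_G'')|_{(0,1)}+2D(\delta_0+\delta_1),$$

whose mass is at most $4D+4D+4D=M$.

Let $\rho(t)$ be the largest $\rho\le8$ such that

$$\rho\,\mu\big((t-\rho,t+\rho)\big)\le w(t).$$

It exists because the left side is nondecreasing and left-continuous in $\rho$, and it is at least $\min\{8,\Delta/M\}$. Define the schedule by $t_{j+1}=\min\{1,t_j+\rho_j/8\}$, where $\rho_j=\rho(t_j)$.

On $(t_j-\rho_j,t_j+\rho_j)$, the derivative $\phi'$ varies by at most $w(t_j)/\rho_j$. Since $\phi\ge0$, the mean of $\phi'$ over the left half of this interval is at most $\phi(t_j)/\rho_j$. Its mean over the right half is at least $-\phi(t_j)/\rho_j$. Almost everywhere on the interval, therefore,

$$|\phi'|\le\frac{\phi(t_j)+w(t_j)}{\rho_j}.$$

Apply this to $r(\lambda,\cdot)$ and to $w$. If $r(\lambda,t_j)\le w(t_j)/3$, then for $t\in[t_j,t_{j+1}]$,

$$r(\lambda,t)\le\tfrac12w(t_j),\qquad w(t)\ge\tfrac34w(t_j).$$

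Hence $r(\lambda,t)\le2w(t)/3$.

We next count all steps but the last. They satisfy $\rho_j<8$ and $\sum_j\rho_j\le8$. By maximality of $\rho_j$, the closed interval $I_j=[t_j-\rho_j,t_j+\rho_j]$ has $\mu(I_j)\ge\Delta/\rho_j$.

Let $n(s)$ be the number of these steps with $s\le\rho_j<2s$. Their starting times are at least $s/8$ apart, so each point belongs to at most $32$ of their intervals $I_j$. This gives $n(s)\Delta/(2s)\le32M$, and so

$$n(s)\le\min\{8/s,\ 64sM/\Delta\}.$$

Sum over $s=2^i\sqrt{\Delta/M}$, using the first bound for $i\ge0$ and the second for $i<0$. The total is at most $(16+64)\sqrt{M/\Delta}$.

**Step 2.** Fix the time. Let $x^*$ minimize $r$ on $\Lambda$, and let $r^*=r(x^*)$. Call a level $w$ *admissible* if $r^*\le w/4$ and $\Omega=\{\lambda\in\Lambda:r<w\}$ is a convex set on which $r$ is convex. By (A5) and (A7), $w(t)$ is admissible. Let $w$ be any admissible level, and suppose that $r(x_0)\le2w/3$.

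The variational principle gives $r\ge0$ on all of $\mathbb R^d$. Applying smoothness at the point $x-\nabla r(x)/L$ yields the first inequality below. Inserting it into the quadratic upper bound for $r(y)$ yields the second:

$$\|\nabla r(x)\|^2\le2Lr(x),\qquad \sqrt{r(y)}\le\sqrt{r(x)}+\sqrt{L/2}\,\|y-x\|.\tag{A.1}$$

In particular, a displacement of at most $\sqrt{\theta/L}$ raises $\sqrt r$ by less than $0.071\sqrt w$.

*Gradient descent.* Smoothness and the optimality condition for the projection give, for every $v\in\Lambda$,

$$r(x_{k+1})\le r(x_k)+\langle\nabla r(x_k),v-x_k\rangle+\tfrac L2\big(\|v-x_k\|^2-\|v-x_{k+1}\|^2\big).$$

Taking $v=x_k$ shows that $r(x_k)$ is nonincreasing, so all iterates lie in $\Omega$. Taking $v=x^*$, using convexity and summing over $k$ gives $r(x_K)-r^*\le LR^2/(2K)\le w/12$. Thus $r(x_K)\le w/3$.

*Momentum.* We allow an error $\xi_k=\Gamma_k-\nabla r(y_k)$, for use in Appendix B. Put

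$$u_k=r(x_k)-r^*,\qquad d_k=\|z_k-x^*\|,\qquad \delta z=z_{k+1}-z_k .$$

Suppose that $x_k,y_k\in\Omega$. Convexity at $y_k$, tested against $x_k$ and $x^*$ with weights $1-\alpha$ and $\alpha$, gives

$$r(y_k)-r^*\le(1-\alpha)u_k+\alpha\langle\nabla r(y_k),z_k-x^*\rangle .$$

Since $x_{k+1}-y_k=\alpha\,\delta z$ and $L\alpha^2\le\theta/R^2$, smoothness now gives

$$u_{k+1}\le(1-\alpha)u_k+\alpha\langle\nabla r(y_k),z_{k+1}-x^*\rangle+\frac{\theta}{2R^2}\|\delta z\|^2 .$$

The projection satisfies

$$\alpha\langle\Gamma_k,z_{k+1}-x^*\rangle\le\frac{\theta}{R^2}\big(d_k^2-d_{k+1}^2-\|\delta z\|^2\big).$$

Define

$$\zeta_k=\frac{\alpha R}{\theta}\xi_k,\qquad \omega_k=\Big\langle\zeta_k,\frac{x^*-z_k}{R}\Big\rangle+\frac12\|\zeta_k\|^2 .$$

Using $\alpha\|\xi_k\|\|\delta z\|-\theta\|\delta z\|^2/(2R^2)\le\theta\|\zeta_k\|^2/2$, we obtain

$$u_{k+1}\le(1-\alpha)u_k+\frac{\theta}{R^2}(d_k^2-d_{k+1}^2)+\theta\omega_k .$$

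The quantity $P_k=u_k-\theta+\theta d_k^2/R^2$ lies between $u_k-\theta$ and $u_k$. It therefore obeys $P_{k+1}\le(1-\alpha)P_k+\theta\omega_k$. Provided that $x_i,y_i\in\Omega$ for all $i<k$, iteration gives

$$u_k\le(1-\alpha)^ku_0+\theta(1+Z_k),\qquad Z_k=\sum_{i<k}(1-\alpha)^{k-1-i}\omega_i.\tag{A.2}$$

Assume that $Z_k\le3$ for all $k\le K$. This holds for exact gradients, where $Z_k=0$. Equation (A.2) gives $r(x_k)\le2w/3+4\theta<0.71w$. Since $\|y_k-x_k\|\le\alpha R\le\sqrt{\theta/L}$, Eq. (A.1) gives

$$\sqrt{r(y_k)}<(\sqrt{0.71}+0.071)\sqrt w<\sqrt w .$$

By induction, all $x_k$ and $y_k$ lie in $\Omega$. Finally,

$$r(x_K)\le\big(\tfrac14+\tfrac23e^{-3}+\tfrac4{100}\big)w<\tfrac w3 .$$

*Ellipsoid method.* Each $q_k$ is within $\beta R\le\sqrt{\theta/L}$ of a point with $r\le2w/3$. Thus $q_k\in\Omega$ by Eq. (A.1). If $n_k=0$, convexity shows that $q_k$ is a minimizer, and we are done.

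The ball $B=x^*+\beta(\Lambda-x^*)\subset\Lambda$ has volume $\beta^d\,\mathrm{vol}\,\Lambda$. By Eq. (A.1), $r\le(0.571)^2w<w/3$ on $B$.

Suppose that every $q_k$ has $r(q_k)>w/3$. We show that no cut removes a point $v\in B$. This is clear when $c_k\notin\Lambda$. Otherwise, convexity gives

$$\langle n_k,v-q_k\rangle\le r(v)-r(q_k)<0,$$

which settles the case $q_k=c_k$. After a bisection, $c_k-q_k$ is a nonnegative multiple of $q_k-x_0$, and

$$\langle n_k,q_k-x_0\rangle\ge r(q_k)-r(x_0)>0 .$$

So $\langle n_k,v-c_k\rangle<0$ in this case too. The final ellipsoid then contains $B$, although its volume is below $\beta^d\,\mathrm{vol}\,\Lambda$. This contradiction proves that the output has $r\le w/3$.

**Step 3.** By (A7) and (A8), every level $2^iw(0)$ with $i\ge0$ is admissible at $t=0$. Equation (A.1) gives $r\le w(0)/2+LR^2$ on $\Lambda$. Step 2 therefore applies to any starting point at some level with $i=O(\log\kappa)$. Its output satisfies the starting condition for level $i-1$.

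Descending to $i=0$ costs $O(\kappa)$ steps for gradient descent and $O(\sqrt\kappa)$ for momentum, by summing geometric series. For the ellipsoid method, one call at level $w(0)$ suffices. Its analysis used the starting condition only to place $x_0$ and the $q_k$ in a region of convexity, and (A8) now guarantees this.

Alternating Steps 1 and 2 proves tracking. Since $w(t)\ge\Delta$, each training call costs $O(\kappa)$, $O(\sqrt\kappa)$ or $O(d^2\log\kappa)$ steps. Each bisection uses $O(\log\kappa)$ energies. Multiplying by the number of annealing steps completes the proof. ∎

## Appendix B: Adiabaticity with sampled gradients

**Proof of Theorem 2.** Consider one training call at an admissible level $w$, started with $r(x_0)\le2w/3$. Condition on the past, and suppose that $x_k,y_k\in\Omega$.

Differentiation gives $\nabla E=\mathbb E[E_{\rm loc}\nabla\log p]$ and $\mathbb E[\nabla\log p]=0$. Hence $X$ is unbiased. Since $0\le\hat H-E_G\le W$,

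$$\mathrm{Var}\,E_{\rm loc}=\langle\hat H^2\rangle-\langle\hat H\rangle^2\le\langle(\hat H-E_G)^2\rangle\le Wr(y_k)\le Ww .$$

It follows that

$$\mathbb E\|X-\nabla E\|^2\le v^2:=2G^2Ww/b .$$

Equations (2) and (A.1) give $\tau\ge3\sqrt{Lw}\ge2\|\nabla E\|$. Clipping therefore fixes $\nabla E$. As it is also nonexpansive, $\mathbb E\|\xi_k\|^2\le v^2$, and clearly $\|\xi_k\|\le2\tau$. The bias satisfies

$$\|\mathbb E\xi_k\|\le\mathbb E\big(\|X-\nabla E\|-\tau/2\big)_+\le\frac{v^2}{2\tau},$$

where we used $(x-\tau/2)_+\le x^2/(2\tau)$.

Set $V=(\alpha Rv/\theta)^2$. By Eq. (2), $V\le2\alpha/(5\ell)$. The preceding estimates become

$$\|\zeta_k\|\le\frac1{2\ell},\qquad\mathbb E\|\zeta_k\|^2\le V,\qquad\|\mathbb E\zeta_k\|\le2\ell V .$$

The vector $(x^*-z_k)/R$ is determined by the past and has norm at most one. Consequently,

$$|\omega_k|\le\tfrac54\|\zeta_k\|\le1/\ell,\qquad \mathbb E\omega_k\le(2\ell+\tfrac12)V,\qquad \mathbb E\omega_k^2\le2V .$$

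We have $e^x\le1+x+x^2$ for $|x|\le1$. Thus, for $0\le s\le\ell$,

$$\log\mathbb E e^{s\omega_k}\le s(2\ell+\tfrac12)V+2s^2V\le5s\ell V\le2\alpha s.\tag{B.1}$$

From the first index at which $x_k$ or $y_k$ leaves $\Omega$, redefine $\omega_k=0$. Then Eq. (B.1) holds conditionally at every index. Apply it successively with $s=\ell(1-\alpha)^{k-1-i}$. These weights sum to at most $\ell/\alpha$, so $\mathbb Ee^{\ell Z_k}\le e^{2\ell}$. Markov's inequality gives

$$\Pr(Z_k>3)\le e^{-\ell}.$$

Outside an event of probability at most $Ke^{-\ell}$, the induction after Eq. (A.2) shows that no exit occurs and that $r(x_K)\le w/3$. A union bound over all calls, including the warm-up levels, gives the stated probability.

By Eq. (2), a call takes

$$O\big(1+\ell\sqrt{LR^2/w}+\ell G^2WR^2/(bw)\big)$$

steps. Summing as in Appendix A gives the stated count. ∎

## Appendix C: Lower bounds on three spins

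**Proof of Theorem 3.** The first spin will act as a clock. As it turns, the best value of the remaining parameters changes on the order of $\Delta^{-1/2}$ times.

**The Hamiltonian.** Take

$$\hat H(t)=-\hat\sigma_1^z-\hat\sigma_2^z-\tfrac g2\hat\sigma_3^z-(1-t)\hat\sigma_1^x .$$

Its gap is $g$, and (A1)–(A3) and (A1′) hold with absolute constants.

Write $\lambda=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\Lambda$ be the ball of radius $1/2$ centered at $(0.4,0)$. Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$;
- $S$, odd and bounded, with $S(u)=u$ on $[-1,1]$, $0\le S'\le1$ and $|S''|\le\frac12$;
- $F:[0,\infty)\to[0,2]$, with $F(u)=u$ on $[0,1]$ and $F$ constant on $[2,\infty)$.

Put $a=8\Delta$ and $h=\sqrt{a/\nu}$, where $\nu\le1/2$ is a small absolute constant. For $1\le j\le J=\lfloor0.3/h\rfloor$, set

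$$x_j=0.7-(2j-1)h,\qquad\chi_j(x)=\chi\big((x-x_j)/h\big).$$

The $\chi_j$ have disjoint supports in $[0.1,0.7]$.

Each part of the theorem uses a matrix $0\preceq A\preceq I$ and vectors $v_j$ with $\|v_j\|\le1/4$ and $\|v_j\|_A^2=a$, where $\|y\|_A^2=y^TAy$. Define

$$Q(x,y)=\tfrac12\|y\|_A^2+a\sum_{j=1}^J\Big[\tfrac12\chi_j(x)^2-\chi_j(x)\,S\big(v_j^TAy/a\big)\Big].$$

On the support of $\chi_j$, write $u=v_j^TAy/a$. Cauchy–Schwarz gives $\|y\|_A^2\ge au^2$. Hence $Q\ge a(|u|-\chi_j)^2/2\ge0$. Also, $Q=0$ at $y=\sum_j\chi_j(x)v_j$.

**The ansatz.** With $q=F(Q)/2$, let

$$|\Psi_\lambda\rangle=\big(\cos\tfrac x2|0\rangle+\sin\tfrac x2|1\rangle\big)\otimes\big(\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle\big)\otimes|0\rangle .$$

Writing $\vartheta(t)=\arctan(1-t)$, we have

$$r(\lambda,t)=\sqrt{1+(1-t)^2}\,\big[1-\cos(x-\vartheta(t))\big]+F(Q(x,y)).\tag{C.1}$$

This vanishes at a point of $\Lambda$ for every $t$, because $0.4^2+(1/4)^2<1/4$. So (A7) holds. Runs start at $(\pi/4,0)$, where $r=0$ at $t=0$.

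On the support of $\chi_j$, the second derivative of $Q$ in a direction $(\xi,\zeta)$ is

$$\|\zeta\|_A^2-\chi S''\frac{(v_j^TA\zeta)^2}{a}-2\chi'S'\frac{\xi\,v_j^TA\zeta}{h}+\nu\big(\chi'^2+\chi\chi''-\chi''S\big)\xi^2 .$$

Off these supports, only the first term is present. Since $|v_j^TA\zeta|\le\sqrt a\,\|\zeta\|_A$, the Hessian of $Q$ is bounded by an absolute constant. The same estimate bounds the expression from below by

$$\tfrac12\|\zeta\|_A^2-C_1\sqrt\nu\,|\xi|\,\|\zeta\|_A-C_1\nu\xi^2\ge-C_2\nu\xi^2,$$

with absolute constants $C_1,C_2$. Fix $\nu$ so that $C_2\nu\le1/2$.

On $\Lambda$, the first term of Eq. (C.1) has second derivative at least $\cos0.9>1/2$. For small $\Delta_0$, we also have $Q\le1/8+O(a)\le1$ there, so $F(Q)=Q$. Hence $r(\cdot,t)$ is convex on $\Lambda$, which proves (A5) and (A8).

As in Eq. (A.1), $\|\nabla Q\|^2=O(Q)$. The Hessian $F'\nabla^2Q+F''\nabla Q\nabla Q^T$ of $F(Q)$ is therefore bounded on $\mathbb R^d$. This proves (A4) with $L=O(1)$.

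**A consequence of tracking.** On $\Lambda$, the first term of Eq. (C.1) is at least $(x-\vartheta)^2/4$. Every $(x,y)\in\Omega_t$ thus satisfies

$$|x-\vartheta(t)|<2\sqrt\Delta\le h/2.\tag{C.2}$$

Define $s_1<\dots<s_J$ by $\vartheta(s_j)=x_j$. On $\Omega_{s_j}$ we have $\chi_j=1$ and $Q<a/8$. This forces $u>0$, since otherwise $Q\ge a/2$. Then $S(u)\le u$, so $Q\ge\|y-v_j\|_A^2/2$. We conclude that

$$\|y-v_j\|_A^2<a/4\quad\text{on }\Omega_{s_j}.\tag{C.3}$$

**Part (a).** Take $d=2$, $A=16a$ and $v_j=(-1)^j/4$. Equation (C.3) says that $|y-v_j|<1/8$. Between the outputs used at $s_j$ and $s_{j+1}$, the positive part of $(-1)^{j+1}y$ must therefore grow from $0$ to more than $1/8$.

On $\Lambda$ we have $|\partial_yr|\le|Ay|+|Av_j|\le12a$. Projection onto $\Lambda$ multiplies $y$ by a number in $(0,1]$. Thus each step raises that positive part by at most $12a\eta$, and

$$N_{\rm steps}\ge\frac{J-1}{96a\eta}\ge c\eta^{-1}\Delta^{-3/2}.$$

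**Part (b).** We use a variant of Nesterov's quadratic chain [9]. Split $y$ into $J$ blocks of length $n=\lfloor1/(8\sqrt a)\rfloor$, so that $d=O(1/\Delta)$. Let $A$ be block diagonal, with quadratic form

$$\tfrac14\sum_{i=1}^n(y_i-y_{i+1})^2,\qquad y_{n+1}=0,$$

on each block. Then $0\preceq A\preceq I$. Let $v_j$ be supported on block $j$, with entries $2\sqrt{a/n}\,(n+1-i)$. We have $\|v_j\|_A^2=a$ and $\|v_j\|^2\le4an^2\le1/16$. Moreover, $Av_j$ is supported on the first coordinate of block $j$.

By Eq. (C.2), a confined run has $\chi_j=0$ at all its queries while $\vartheta(t)\ge x_j+3h/2$. For a zero-respecting run, block $j$ remains zero during that period. Each later gradient makes at most one more coordinate of the block available, because $A$ is tridiagonal.

If the coordinates $i>n/2$ of block $j$ vanish, then $\|y-v_j\|_A^2\ge a/2$, contrary to Eq. (C.3). At least $n/2$ gradients must therefore be evaluated at times with $x_j\le\vartheta(t)<x_j+3h/2$. These time intervals are disjoint, so the total is at least $Jn/2\ge c/\Delta$.

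**Part (c).** Take $d=2$, $A=16a$ and $v_j=\pm1/4$, with independent uniform signs. By Eq. (C.3), the outputs of a tracking run determine all $J$ signs. The answer to a query at $(x,y)$ depends on at most one sign, whose index is determined by $x$.

Reveal that sign with every answer. After fewer than $J$ queries, at least one sign is still uniform conditional on everything seen. The success probability, averaged over the family, is then at most $1/2$. Hence at least $J\ge c\Delta^{-1/2}$ queries are needed. ∎

## Appendix D: Proofs of the corollaries

**Proof of Corollary 4.** Both $r$ and $g$ are $2D$-Lipschitz in $t$. In one annealing step, $r$ rises by at most $w(t_j)/6$ and $g$ changes by at most $g(t_j)/6$. The implication in Step 1 of Appendix A therefore holds, and Steps 2 and 3 apply unchanged.

A nonfinal step starting with $g\in[z,2z)$ has length at least $\epsilon z/(12D)$ and lies in $\{g\le3z\}$. There are at most $36CD/\epsilon$ such steps. At most $12CD/\epsilon$ nonfinal steps start with $g\ge1/C$. Sum over dyadic $z$ between $g_{\min}$ and $1/C$, and multiply by the cost $O(d^2\log\kappa)$ of a training call. ∎

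**Proof of Corollary 5.** Apply Step 1 with the constant level $w=m\varrho^2/8$. This gives the stated number of annealing steps. Suppose inductively that $r(\lambda_j,t_j)\le w/3$ and $\|\lambda_j-\lambda^*(t_j)\|<\varrho/2$, which holds for $\lambda_0=\lambda^*(0)$.

Then $r(\lambda_j,t)\le2w/3$ on $[t_j,t_{j+1}]$. Strong convexity gives $r\ge w$ at distance $\varrho/2$ from $\lambda^*(t)$. By continuity, $\|\lambda_j-\lambda^*(t)\|<\varrho/2$ throughout this interval.

At $t_{j+1}$, let $\Lambda$ be the ball of radius $\varrho/2$ around $\lambda_j$. It contains $\lambda^*(t_{j+1})$ and lies in the region of strong convexity. Step 2 therefore applies with $LR^2/w=8L/m$, which gives the stated costs. Its output has $r\le w/3$, and so lies within $\varrho/2$ of the branch. This completes the induction. ∎

## References

[1] M. Hibat-Allah, E. M. Inack, R. Wiersema, R. G. Melko and J. Carrasquilla, *Variational neural annealing*, Nat. Mach. Intell. **3**, 952 (2021); arXiv:2101.10154.

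[2] B. Žunkovič, P. Torta, G. Pecci, G. Lami and M. Collura, *Variational ground-state quantum adiabatic theorem*, Phys. Rev. Lett. **134**, 130601 (2025).

[3] R. Puig, B. Casas, A. Cervera-Lierta, Z. Holmes and A. Pérez-Salinas, *Warm starts, cold states: exploiting adiabaticity for variational ground-states*, arXiv:2602.06137.

[4] B. Žunkovič, M. Ballarin, L. Wright and M. Lubasch, *Trainable, self-verifying variational quantum eigensolver using adiabatic warm starts*, arXiv:2602.17612.

[5] J. Giesen, J. K. Mueller, S. Laue and S. Swiercy, *Approximating concavely parameterized optimization problems*, NeurIPS (2012).

[6] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079.

[7] H.-T. Chiang, G. Xu and R. D. Somma, *Improved bounds for eigenpath traversal*, arXiv:1311.7073.

[8] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13**, 203 (1963).

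[9] Y. Nesterov, *Lectures on Convex Optimization* (Springer, 2018).

[10] G. Lan, *An optimal method for stochastic composite optimization*, Math. Program. **133**, 365 (2012).

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988), Chap. 3.

[12] E. Gorbunov, M. Danilova and A. Gasnikov, *Stochastic optimization with heavy-tailed noise via accelerated gradient clipping*, arXiv:2005.10785.

[13] B. Woodworth and N. Srebro, *An even more optimal stochastic optimization algorithm: minibatching and interpolation learning*, NeurIPS (2021).

[14] A. Lobanov, D. Dvinskikh and A. Gasnikov, *Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise*, arXiv:2609.33415.

[15] R. J. Webber and M. Lindsey, *Rayleigh–Gauss–Newton optimization with enhanced sampling for variational Monte Carlo*, arXiv:2106.10558.
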